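\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\HG}{\mathcal{H}G}
\newcommand{\xbar}{\bar{x}}
\newcommand{\ybar}{\bar{y}}
\DeclareMathOperator{\Id}{I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{A Short Convergence Proof for a Non-smooth Under-determined
Newton-type Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

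\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of Pinta's theorem that a Newton-type method for
  non-smooth under-determined equations approaches the set of zeros
  super-linearly. A single estimate for the distance from a zero to the
  solution set of the linearized equation is applied twice, and the rest is the
  triangle inequality. The original proof relies on the Lipschitz continuity of
  the map and of the projection onto its zeros. Both assumptions turn out to be
  unnecessary, while none of the three remaining ones can be omitted. The
  argument also shows that the iterates converge super-linearly to a single
  zero.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Newton's method, Under-determined systems,
Newton differentiability, Super-linear convergence

\section{Introduction}
Consider the problem of finding one solution of
\begin{equation*}
  G(x) = 0,
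\end{equation*}
where $G:\bbR^m \to \bbR^n$ may be non-smooth and $m > n$. A linearization of
this equation has a whole affine subspace of solutions. The method studied here
moves from the current iterate to the closest point of that subspace.

For smooth maps this iteration is classical, see~\cite{Ben66,WalWat90,PolTre17}.
For non-smooth square systems, super-linear convergence was obtained by Qi and
Sun~\cite{QiSun93}. Pinta~\cite[Theorem~3.9]{Pin25} treated systems that are
both non-smooth and under-determined. Assuming uniform Newton differentiability,
bounded pseudo-inverses, a geometric compatibility condition and two Lipschitz
conditions, he showed that the distance from the iterates to the zeros of $G$
decreases super-linearly. His is the only earlier proof of this theorem that we
know of.

The compatibility condition concerns the zero nearest to the \emph{next}
iterate, so a proof has to locate that zero. In~\cite{Pin25} this is done by
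computing the step from a lemma on orthogonal projections, bounding it with the
Lipschitz constant of $G$, and transferring the bound with the Lipschitz
constant of the projection onto the zeros.

The contribution of this note is that all three of these steps can be dropped.
Let $d$ be the distance from the current iterate to the zeros. Newton
differentiability puts every zero within $5d$ of the iterate at distance $o(d)$
from the affine subspace. Applied to the nearest zero, this shows that the step
has length at most $2d$. The next iterate is then within $3d$ of its own nearest
zero. Since $2d + 3d = 5d$, the same estimate covers that zero too, and
compatibility finishes the proof.

The method, the assumptions and the final use of compatibility are Pinta's. The
triangle inequality that gives $5d$ also occurs, for another purpose, in his
proof of~\cite[Theorem~4.1]{Pin25}. Bounding a step by comparison with the
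nearest solution is familiar from the analysis of the Levenberg--Marquardt
method by Yamashita and Fukushima~\cite{YamFuk01}. The view that semi-smoothness
makes solutions almost feasible for the linearized equation is explicit in the
work of Charisopoulos and Davis~\cite{ChaDav22}.

\subsection{Notation, Definitions and Basic Properties}
Throughout, $G$ is continuous and its set of zeros
$\cZ = \{z \in \bbR^m ~|~ G(z) = 0\}$ is non-empty. Thus $\cZ$ is closed and
every point has at least one nearest zero. A property holds for $x$
\emph{near $\cZ$} if there is $r > 0$ such that it holds whenever
$\dist(x, \cZ) < r$.

Vectors carry the Euclidean norm and matrices the induced norm. We write
$\bbB_r[x]$ for the closed ball of radius $r$ around $x$, and $\proj_{\cA} x$
for the point of an affine subspace $\cA$ closest to $x$. The pseudo-inverse of
a matrix $H \in \bbR^{n \times m}$ of full rank is $H^+ = H^T{(HH^T)}^{-1}$. The
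only property of it that we use is $HH^+ = \Id$.

\section{Newton Differentiability}
We need the regularity notion of~\cite[Definition~2.2]{Pin25} only on $\cZ$.
Since $G$ vanishes there, it takes the following form.

\begin{definition}[Uniform Newton Differentiability]\label{def:newton}
  Let $\HG:\bbR^m \rightrightarrows \bbR^{n \times m}$ have non-empty values.
  The map $G$ is \emph{uniformly Newton differentiable on $\cZ$}, with
  \emph{Newton differential} $\HG$, if to each $\varepsilon > 0$ corresponds a
  $\delta > 0$ such that
  \begin{equation}\label{eq:newton}
    \|G(x) + H(z - x)\| \le \varepsilon \|z - x\|
  \end{equation}
  whenever $x \in \bbR^m$, $H \in \HG(x)$ and $z \in \cZ \cap \bbB_\delta[x]$.
\end{definition}

\section{Under-determined Problems}\label{sec:main}
We first recall the algorithm and the geometric assumption
from~\cite[Definitions~3.2 and~3.6]{Pin25}.

\begin{definition}[Under-determined Newton-type Method]
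  For $x \in \bbR^m$ and $H \in \HG(x)$, let
  \begin{equation*}
    \cA(x, H) = \{y \in \bbR^m ~|~ G(x) + H(y - x) = 0\},
  \end{equation*}
  which is a non-empty affine subspace when $H$ has full rank. The
  \emph{under-determined Newton-type method} selects any $H^k \in \HG(x^k)$ and
  sets
  \begin{equation}\label{eq:iteration}
    x^{k+1} = \proj_{\cA(x^k, H^k)} x^k.
  \end{equation}
\end{definition}

\begin{definition}[Geometric Compatibility]\label{def:compatible}
  The Newton differential $\HG$ is \emph{geometrically compatible with $\cZ$},
  with constant $P \ge 1$, if for all $x$ near $\cZ$ and all $H \in \HG(x)$ the
  point $y = \proj_{\cA(x, H)} x$ has a nearest zero $\ybar$ such that
  \begin{equation}\label{eq:compatible}
    \dist(y, \cZ) \le P \dist(\ybar, \cA(x, H)).
  \end{equation}
\end{definition}

\begin{remark}
  The definition in~\cite{Pin25} asks for the same inequality and, in addition,
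  for $\ybar$ to be unique. We do not need uniqueness.
\end{remark}

The proof of the theorem rests on the following description of one step.

\begin{lemma}\label{lem:step}
  Let $G$ be uniformly Newton differentiable on $\cZ$, and suppose that for $x$
  near $\cZ$ every $H \in \HG(x)$ has full rank and $\|H^+\| \le \Omega$. Fix
  $\eta \in (0, 1]$. Then, for all $x$ near $\cZ$ and all $H \in \HG(x)$,
  \begin{equation*}
    \|x - y\| \le 2d, \qquad \|x - \ybar\| \le 5d, \qquad
    \dist(\ybar, \cA) \le \eta d,
  \end{equation*}
  where $d = \dist(x, \cZ)$, $\cA = \cA(x, H)$, $y = \proj_{\cA} x$, and $\ybar$
  is any zero nearest to $y$.
\end{lemma}

\begin{proof}
  Let $\delta$ correspond to $\varepsilon = \eta/(5\Omega)$ in
  Definition~\ref{def:newton}. Take $x$ so near $\cZ$ that $5d \le \delta$ and
  the assumption on $H$ applies. Since $HH^+ = \Id$, the point
  $z - H^+(G(x) + H(z - x))$ lies in $\cA$ for every $z$.
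  Hence~\eqref{eq:newton} gives
  \begin{equation}\label{eq:key}
    \dist(z, \cA) \le \Omega\varepsilon\|z - x\| \le \eta d
    \qquad \text{for all } z \in \cZ \cap \bbB_{5d}[x].
  \end{equation}
  Applying this to a zero $\xbar$ nearest to $x$, we get
  \begin{align*}
    \|x - y\| &= \dist(x, \cA) \le \|x - \xbar\| + \dist(\xbar, \cA) \le 2d,\\
    \|y - \ybar\| &= \dist(y, \cZ) \le \|y - x\| + \dist(x, \cZ) \le 3d.
  \end{align*}
  So $\|x - \ybar\| \le 5d$, and~\eqref{eq:key} applies to $\ybar$ as well.
\end{proof}

\begin{theorem}[Super-linear Convergence]\label{thm:main}
  Assume that
  \begin{enumerate}
  \item[(i)] $G$ is uniformly Newton differentiable on $\cZ$ with Newton
    differential $\HG$;
  \item[(ii)] there is $\Omega \in (0, \infty)$ such that, for $x$ near $\cZ$,
    every $H \in \HG(x)$ has full rank and $\|H^+\| \le \Omega$;
  \item[(iii)] $\HG$ is geometrically compatible with $\cZ$, with constant $P$.
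  \end{enumerate}
  Then for $x^0$ near $\cZ$ the iteration~\eqref{eq:iteration} is well defined,
  and every sequence it generates satisfies
  \begin{equation*}
    \forall k \in \bbN, \quad \dist(x^{k+1}, \cZ) \le c_k \dist(x^k, \cZ)
  \end{equation*}
  for some positive numbers $c_k$ converging to $0$.
\end{theorem}

\begin{proof}
  Write $d_k = \dist(x^k, \cZ)$. By Lemma~\ref{lem:step}
  and~\eqref{eq:compatible}, for each $\eta \in (0, 1]$ there is $r(\eta) > 0$
  such that
  \begin{equation}\label{eq:contraction}
    d_k < r(\eta) \quad \Longrightarrow \quad
    x^{k+1} \text{ is defined and } d_{k+1} \le P\eta\, d_k.
  \end{equation}
  Let $d_0 < r(1/(2P))$. By induction, $d_{k+1} \le d_k/2$ for all $k$, so
  $d_k \to 0$. For every $\eta$, therefore,~\eqref{eq:contraction} applies to
  all large $k$. Thus $c_k = 2^{-k} + d_{k+1}/d_k$, with $0/0$ read as $0$,
  converges to $0$.
\end{proof}

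\begin{remark}
  Theorem~\ref{thm:main} contains~\cite[Theorem~3.9]{Pin25}. That result has the
  same conclusion. It assumes (i), (ii) on the whole domain of $G$, and (iii)
  with $\ybar$ unique, and it further requires $G$ and the projection onto $\cZ$
  to be Lipschitz continuous.
\end{remark}

This completes the proof of Pinta's theorem, and the remainder of the note
records by-products. The discussion in~\cite{Pin25} suggests that the iterates
only approach $\cZ$, and obtains a convergent subsequence when $\cZ$ is compact.
In fact the whole sequence converges, by a standard summation of the steps
(compare~\cite{Fis02} and~\cite[Lemma~3.1]{Rou26}).

\begin{corollary}[Convergence of the Iterates]\label{cor:iterates}
  Under (i)--(iii), every sequence generated by~\eqref{eq:iteration} with $x^0$
  near $\cZ$ converges to some $x^* \in \cZ$, and
  $\|x^{k+1} - x^*\| \le 4c_k\|x^k - x^*\|$ for all $k$.
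\end{corollary}

\begin{proof}
  We have $\|x^{j+1} - x^j\| \le 2d_j$ and $d_{j+1} \le d_j/2$ for all $j$. So
  the sequence is Cauchy, its limit $x^*$ lies in the closed set $\cZ$, and
  \begin{equation*}
    \|x^{k+1} - x^*\| \le \sum_{j > k} 2d_j \le 4d_{k+1} \le 4c_k d_k
    \le 4c_k\|x^k - x^*\|. \qedhere
  \end{equation*}
\end{proof}

\begin{remark}
  None of (i)--(iii) can be omitted. We give examples with $m = 2$ and $n = 1$,
  where a step sends $x$ to $x - G(x)H^T/\|H\|^2$ and $\|H^+\| = 1/\|H\|$. In
  each of them two assumptions hold and the convergence is only linear.
  \begin{itemize}
  \item Let $G(x) = x_1$ and $H = (2, 0)$. Then (ii) holds. The line
    $\cA(x, H) = \{y ~|~ y_1 = x_1/2\}$ is parallel to $\cZ$, so (iii) holds
    with $P = 1$. Each step exactly halves the distance to $\cZ$.
  \item Let $G(x) = x_1^2$, with $H = (2x_1, 0)$ off $\cZ$ and $H = (1, 0)$ on
    $\cZ$. The left side of~\eqref{eq:newton} is $x_1^2 \le \|z - x\|^2$, so (i)
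    holds. The sets $\cZ$ and $\cA(x, H)$ are those of the first example, so
    (iii) holds and the distance is again halved.
  \item Let $G(x) = \sqrt{x_1^2 + 4x_2^2}$, with $H = \nabla G(x)$ for $x \ne 0$
    and $H = (1, 0)$ at $0$. Here $\cZ = \{0\}$, $G(x) = Hx$ and $\|H\| \ge 1$,
    so (i) and (ii) hold. For every $t > 0$, a step sends $t(2, \pm 1)$ to
    $\tfrac{3}{5}t(2, \mp 1)$.
  \end{itemize}
\end{remark}

\section{Application: Smooth Systems}
In~\cite[Section~4]{Pin25}, compatibility is derived from uniform continuity of
the differential by a computation with traces. For smooth maps,
Lemma~\ref{lem:step} allows a short verification, again without the Lipschitz
assumptions.

\begin{proposition}\label{prop:smooth}
  Let $G \in \mathcal{C}^1$ and $\rho > 0$. Suppose that on
  $V = \{x ~|~ \dist(x, \cZ) < \rho\}$ the Jacobian $\nabla G$ is uniformly
  continuous, has full rank and satisfies $\|{\nabla G(x)}^+\| \le \Omega$. Then
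  $\HG(x) = \{\nabla G(x)\}$ satisfies (i)--(iii) with $P = 2$.
\end{proposition}

\begin{proof}
  Assumption (ii) is given. If $z \in \cZ$ and $\|z - x\| < \rho$, the segment
  from $x$ to $z$ lies in $V$, and
  \begin{equation*}
    G(x) + \nabla G(x)(z - x)
    = \int_0^1 \bigl(\nabla G(x) - \nabla G(x + t(z - x))\bigr)(z - x)
    \,\mathrm{d}t.
  \end{equation*}
  So uniform continuity gives (i).

  For (iii), use the notation of Lemma~\ref{lem:step} with $\eta = 1$ and
  $H = \nabla G(x)$, and put $K = \nabla G(\ybar)$ and $v = y - \ybar$. Since
  $\|x - \ybar\| \le 5d$, we have $\|K - H\| \le 1/(2\Omega)$ for $x$ near
  $\cZ$. The point $\ybar$ minimizes $\|y - z\|^2$ subject to $G(z) = 0$, and
  $K$ has full rank, so the Lagrange multiplier rule gives $v = K^T\lambda$ for
  some $\lambda$. Then $\lambda = {(K^+)}^T v$, so $\|\lambda\| \le \Omega\|v\|$.
  For $u = \proj_{\ker H} v$ we obtain
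  \begin{equation*}
    \|u\|^2 = \langle v, u \rangle = \langle \lambda, (K - H)u \rangle
    \le \tfrac{1}{2}\|v\|\|u\|.
  \end{equation*}
  As $\cA = y + \ker H$, it follows that
  $\dist(\ybar, \cA) = \|v - u\| \ge \tfrac{1}{2}\|v\|
  = \tfrac{1}{2}\dist(y, \cZ)$.
\end{proof}

\begin{remark}
  Removing the Lipschitz assumptions enlarges the scope of the theorem. The map
  $G(x) = x_2 - |x_1|^{3/2}$ satisfies the assumptions of
  Proposition~\ref{prop:smooth} with $\Omega = 1$, but it is not Lipschitz
  continuous on $\bbR^2$. Nor is the projection onto its zeros single-valued
  near $\cZ$. Indeed, for $t > 0$ the squared distance from $(0, t)$ to the
  zeros $(\pm s, s^{3/2})$ is $t^2 - 2ts^{3/2} + s^2 + s^3$, which is below
  $t^2$ for small $s > 0$. So the origin is not a nearest zero, and by symmetry
  there are at least two.
\end{remark}

\section{Conclusions and Further Works}
Super-linear convergence of the under-determined Newton-type method follows from
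the estimate~\eqref{eq:key}, used once to bound the step and once to bound the
new error. Lemma~\ref{lem:step} and Theorem~\ref{thm:main} make no use of
orthogonality. They therefore also cover steps that are shortest in another
norm, such as the undamped steps of~\cite{PolTre17}, provided that (i)--(iii)
hold in that norm for the steps taken.

Assumption (i) remains restrictive for degenerate complementarity problems. For
$G(x) = \min(x_1, x_2)$, the choice $x = (t, 0)$, $H = \nabla G(x) = (0, 1)$ and
$z = (0, t)$ violates~\eqref{eq:newton} for all $t > 0$ once
$\varepsilon < 1/\sqrt{2}$. Since the proof invokes~\eqref{eq:newton} only at
the two zeros $\xbar$ and $\ybar$, it may be possible to adapt it to zero sets
with such corners.

\begin{thebibliography}{9}

\bibitem{Ben66}
A.~Ben-Israel.
A Newton--Raphson method for the solution of systems of equations.
\emph{J. Math. Anal. Appl.} 15 (1966), 243--252.

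\bibitem{ChaDav22}
V.~Charisopoulos and D.~Davis.
A superlinearly convergent subgradient method for sharp semismooth problems.
arXiv:2201.04611, 2022.

\bibitem{Fis02}
A.~Fischer.
Local behavior of an iterative framework for generalized equations with
nonisolated solutions.
\emph{Math. Program.} 94 (2002), 91--124.

\bibitem{Pin25}
T.~Pinta.
A Newton-type method for non-smooth under-determined systems of equations.
arXiv:2504.17864, 2025.

\bibitem{PolTre17}
B.~Polyak and A.~Tremba.
New versions of Newton method: step-size choice, convergence domain and
under-determined equations.
arXiv:1703.07810, 2017.

\bibitem{QiSun93}
L.~Qi and J.~Sun.
A nonsmooth version of Newton's method.
\emph{Math. Program.} 58 (1993), 353--367.

\bibitem{Rou26}
T.~Roubal.
On semilocal convergence of a semismooth* Newton method.
arXiv:2611.32177, 2026.

\bibitem{WalWat90}
H.~F.~Walker and L.~T.~Watson.
Least-change secant update methods for underdetermined systems.
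\emph{SIAM J. Numer. Anal.} 27 (1990), 1227--1262.

\bibitem{YamFuk01}
N.~Yamashita and M.~Fukushima.
On the rate of convergence of the Levenberg--Marquardt method.
\emph{Computing Suppl.} 15 (2001), 239--249.

\end{thebibliography}

\end{document}
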